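# Sharp Stability Thresholds for Stochastic Event-Triggered Convex Optimization on Bipartite and Symmetric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how far the relative triggering parameter $\beta$ of the stochastic event-triggered algorithm of Tsang, Huang, Shi, and Johansson can be raised above its proven range $\beta<1/4$. To every connected undirected graph we attach two explicit numbers $1/4\le\beta_-\le\beta_+<1/2$. If $\beta\le\beta_-$, the algorithm converges exponentially for all smooth strongly convex costs, up to a residual proportional to its additive threshold. If $\beta_+<\beta<1$, then for any given bound on that threshold there are such costs, in a suitable dimension, on which the error diverges exponentially along every sample path. The two numbers equal $1/4$ on every bipartite graph, and they also coincide on unweighted graphs that are vertex- and edge-transitive. On these graphs, a polynomially large condition number is necessary and sufficient for a divergent example just above the critical value. For strongly convex quadratic costs, including average consensus, every $\beta\le0.328$ is admissible on every connected undirected graph.**

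***Index Terms*—Distributed optimization, event-triggered control, fundamental limits.**

## I. Introduction

Event-triggered algorithms save communication by letting each node stay silent until its state has moved far enough from the value it last broadcast. A common rule compares the squared displacement with $\beta$ times the mean squared disagreement between the node and its neighbors. A larger $\beta$ tolerates older information, so one would like to know the largest admissible value.

Nowzari and Cortés [3] proved average consensus under such a rule for $\beta<1/4$, and Yi et al. [4] added a dynamic variable to it. Chen and Ren [5] and Du et al. [6] developed event-triggered versions of the zero-gradient-sum method of Lu and Tang [2]. Tsang et al. [1] combined the relative rule with a random additive threshold. Their stochastic event-triggered (SET) algorithm reaches any prescribed accuracy when $\beta<1/4$, with error bounds that blow up like $1/(1-4\beta)$.

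The constant $1/4$ comes from making a Lyapunov function decrease against the worst admissible error at every instant. This may be conservative, since each broadcast resets an error to zero. For example, two identical consensus agents with a purely relative trigger converge for every $\beta<1$. Xu et al. [7] and Seidel et al. [8] modify the trigger by using other Lyapunov functions or by allowing temporary increases. For the unmodified trigger on undirected graphs, we know of no earlier result that locates the actual limit.

A related question arises for gradient descent. Mishkin et al. [9] showed that a step decreases a convex objective if it changes the gradient by less than the norm of the gradient, and that the underlying one-step inequality is tight. A single bad step does not imply divergence, however. Bolte and Pauwels [10] constructed nonconvergent iterates for exact line search, but there the objective values still converge.

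We prove the following for smooth strongly convex costs on connected undirected graphs.

1) For $\beta\in(\beta_+,1)$ and any bound on the additive threshold, some instance makes the SET algorithm diverge whatever its random thresholds do. The number $\beta_+$ is determined by the Lovász theta function.
2) Every instance is stable for $\beta\le\beta_-$, a spectral quantity, and slightly beyond. This gives the exact threshold on bipartite graphs and on unweighted vertex- and edge-transitive graphs, when the dimension is unrestricted.
3) For quadratic costs, the range $\beta<1/4$ extends to $\beta\le0.328$, regardless of the graph and the Hessians.

The construction uses a tridiagonal chain, as in Nesterov's worst-case function [11], and piecewise quadratic terms, as in the heavy-ball counterexample of Lessard et al. [12]. The randomness is defeated by a cascade similar to absorption among pulse-coupled oscillators [13].

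Sections II–IV fix the notation, the problem, and the algorithm. Section V states the results, and Section VI lists what remains open. The appendices contain the proofs.

## II. Notations and Preliminaries

### A. Linear Algebra

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $s_+=\max\{s,0\}$ and abbreviate $x^T(L\otimes I_n)x$ to $x^TLx$. Symbols introduced in an appendix are local to it.

### B. Algebraic Graph Theory

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes, positive edge weights $a_{ij}$, degree matrix $D=\mathrm{diag}(d_i)$, and Laplacian $L$ with eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. Let $\nu$ be the largest eigenvalue of $D^{-1}L$. It is standard that $N/(N-1)\le\nu\le2$, with $\nu=2$ exactly for bipartite graphs, and that

$$L\le\nu D,\qquad LD^{-1}L\le\nu L,\qquad \lambda_2\le\tfrac{N}{N-1}d_i\le\nu d_i. \tag{1}$$

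Let $\vartheta\ge2$ be the least number for which there are unit vectors $\omega_i\in\mathbb R^N$ with $\langle\omega_i,\omega_j\rangle=-1/(\vartheta-1)$ on every edge. This is the strict vector chromatic number. It equals the Lovász number of the complement and is at most the chromatic number [14], [15]. Define

$$\beta_-=\frac1{2\nu},\qquad \beta_+=\frac12\Big(1-\frac1\vartheta\Big). \tag{2}$$

On every edge, $\|\omega_i-\omega_j\|^2=1/\beta_+$. Applying $L\le\nu D$ to these vectors gives $1/4\le\beta_-\le\beta_+<1/2$.

The two numbers coincide on bipartite graphs, where $\vartheta=2$. They also coincide on unweighted vertex- and edge-transitive graphs. There, the projector onto the top eigenspace of $L$ is constant on the diagonal and on edges, so its normalized columns satisfy $\|\omega_i-\omega_j\|^2=2\nu$ on every edge.

## III. Problem Formulation

The nodes seek the minimizer $x^\star$ of $\sum_if_i$, where $f_i:\mathbb R^n\to\mathbb R$ is known only to node $i$. We keep the assumption of [1].

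*Assumption 1:* Each $f_i$ is twice differentiable and satisfies $mI\le\nabla^2f_i\le\mathcal LI$, where $m>0$.

The condition number is $\mathcal K=\mathcal L/m$. The optimization error is $\varepsilon(t)=N^{-1}\sum_i\|x_i(t)-x^\star\|^2$. For a given graph, we ask which values of $\beta$ work for all dimensions and all such costs.

## IV. SET Algorithm

### A. Local Computation

Let $\hat x_i$ be the last value broadcast by node $i$. Put $e_i=\hat x_i-x_i$ and

$$u_i=\sum_ja_{ij}(\hat x_i-\hat x_j),\qquad q_i=\sum_ja_{ij}\|\hat x_i-\hat x_j\|^2.$$

The computation law of [1] is equivalent to

$$\frac{d}{dt}\nabla f_i(x_i)=-\alpha u_i,\qquad \hat x_i(0)=x_i(0)=\arg\min f_i, \tag{3}$$

with gain $\alpha>0$.

### B. Event-Triggered Communication

After taking logarithms, the trigger of [1] makes node $i$ broadcast when

$$d_i\|e_i\|^2>\beta q_i+\delta(t)\ln\big(\kappa/\xi_i(t)\big). \tag{4}$$

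Here $\beta>0$, $\kappa>1$, and the random processes $\xi_i$ take values in $[a,1]$ with $a>0$. We take $\delta$ positive and continuous, and call $\Theta(t)=\delta(t)\ln(\kappa/a)$ the additive threshold.

Broadcasts are instantaneous, as in [1]. One broadcast may cause others at the same instant, in any order, and signals are taken right-continuous. We use only two consequences of (4).

- **(E1)** Node $i$ broadcasts only when $d_i\|e_i\|^2\ge\beta q_i+\delta(t)\ln\kappa$.
- **(E2)** At every time $t$, after any broadcasts, $d_i\|e_i\|^2\le\beta q_i+\Theta(t)$ for all $i$.

An *execution* is any evolution of (3) with these properties. Statements about all executions therefore hold for every sample path, whatever the distribution of the $\xi_i$.

*Definition 1:* The algorithm is *stable* on an instance if there are $C,c>0$, independent of $\kappa$, $a$, and $\delta$, such that every execution is free of Zeno behavior and satisfies

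$$\varepsilon(t)\le C\mathrm e^{-ct}\varepsilon(0)+C\sup_{0\le s\le t}\mathrm e^{-c(t-s)}\Theta(s). \tag{5}$$

Thus stability yields any desired accuracy when $\delta$ is eventually small enough.

## V. Main Results

### A. Preliminary Analysis

Let $Q=\hat x^TL\hat x=\frac12\sum_iq_i$, and define

$$U=\sum_i\big(\|x_i-x^\star\|^2+\|e_i\|^2\big),$$

$$V=\sum_i\big(f_i(x^\star)-f_i(x_i)-\langle\nabla f_i(x_i),x^\star-x_i\rangle\big).$$

By (3), $\sum_i\nabla f_i(x_i)=0$ at all times. Hence replacing $x^\star$ by the mean of the $x_i$ cannot decrease $V$. As in [1], [2], this gives

$$\frac m2\sum_i\|x_i-x^\star\|^2\le V\le\frac{\mathcal L}{2\lambda_2}x^TLx, \tag{6}$$

while differentiation gives

$$\dot V/\alpha=-Q+\sum_i\langle e_i,u_i\rangle. \tag{7}$$

The following criterion, in the spirit of Datko [16], does not require $V$ to decrease.

*Lemma 1:* No execution exhibits Zeno behavior. The algorithm is stable if there is a constant $C$, independent of $\kappa$, $a$, and $\delta$, such that every execution satisfies

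$$\int_s^TQ\,dt\le C\Big(U(s)+(1+T-s)\max_{[s,T]}\Theta\Big),\qquad 0\le s\le T. \tag{8}$$

*Proof:* See Appendix A. ∎

The divergent examples come from a statement about ordinary gradient descent.

*Proposition 1:* Let $\rho>1$ and $0<p_0<\min\{1,\rho^2/2\}$. There exist $\eta,c>0$, a dimension $n_0$, a vector $\bar y$, and a $C^\infty$ function $F:\mathbb R^{n_0}\to\mathbb R$ with $\nabla F(0)=0$ and $\eta^7I\le\nabla^2F\le\eta^{-1}I$, for which the following holds.

Let $A\ge\eta^{-4}$ and $y_0=A\bar y$. Consider any finite or infinite sequence $y_{k+1}=y_k-h_kg_k$ with $g_k=\nabla F(y_k)$, $h_k>0$, and

$$\rho\|g_k\|\le\|g_{k+1}-g_k\|\le(\rho+\eta)\|g_k\|. \tag{9}$$

Then, throughout the sequence:

1) $\|g_k\|\ge A/2$;
2) $\langle g_k,g_{k+1}-g_k\rangle\le-p_0\|g_k\|^2$;
3) $\|y_k-hg_k\|\ge\frac A2\exp\big(c(h_0+\dots+h_{k-1}+h)\big)$ for $0\le h\le h_k$.

For fixed $p_0<1/2$ and $\rho\downarrow1$, one can take $n_0=O(\log\frac1{\rho-1})$ and $\eta^{-1}\le(\rho-1)^{-O(1)}$.

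*Proof:* See Appendix B. ∎

*Remark 1:* A step that changes the gradient by $\rho$ times its norm is a descent step for every convex function if $\rho<1$, and for every convex quadratic if $\rho<2$. Proposition 1 shows that every $\rho>1$ permits divergence.

For $\rho$ near $1$, the obstacle is that a step which increases $F$ must leave a much smaller gradient behind. The construction rebuilds the gradient with a run of short steps in increasingly stiff directions, which cost very little objective value.

### B. Divergence

*Theorem 1:* Let $\beta_+<\beta<1$ and $\bar\Theta>0$. There exist a dimension $n$ and $C^\infty$ costs satisfying Assumption 1 with the following property. For every $\alpha>0$, every design with $\sup_t\Theta(t)\le\bar\Theta$, and every execution, all nodes broadcast at the same instants and $\varepsilon(t)\to\infty$ exponentially.

For a fixed graph and $\beta\downarrow\beta_+$, one can take $n=O(\log\frac1{\beta-\beta_+})$ and $\mathcal K\le(\beta-\beta_+)^{-O(1)}$, independently of $\bar\Theta$.

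*Proof:* See Appendix C. ∎

*Remark 2:* The errors in this example are those produced by (4) itself. Independent thresholds cannot separate the broadcast times, because the first broadcast lowers the thresholds of its neighbors by more than $\bar\Theta$.

### C. Convergence and the Exact Threshold

*Theorem 2:* Under Assumption 1, the algorithm is stable if

$$\beta<\beta_-\Big(1+\frac{\lambda_2}{50\,\lambda_N\,\mathcal K^{5/3}}\Big).$$

*Proof:* See Appendix D. ∎

*Corollary 1:* Let $\mathcal G$ be bipartite with arbitrary positive weights, or unweighted and vertex- and edge-transitive. For $\beta\in(0,1)$, the algorithm is stable for all dimensions and all costs satisfying Assumption 1 if and only if $\beta\le1/(2\nu)$.

For $\beta=1/(2\nu)+\epsilon$ and $\epsilon\downarrow0$, the infimum of the condition numbers of unstable instances lies between $c\,\epsilon^{-3/5}$ and $\epsilon^{-C}$, where $c,C>0$ depend only on $\mathcal G$.

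*Proof:* Here $\beta_-=\beta_+$ by Section II-B. Apply Theorems 1 and 2. ∎

TABLE I. CRITICAL VALUES OF $\beta$

| Graph | Critical value |
|---|---|
| Single edge, tree, rectangular grid, even cycle | $1/4$ |
| Unweighted odd cycle | $1/(2+2\cos(\pi/N))$ |
| Unweighted complete graph | $(N-1)/(2N)$ |

In particular, the range in [1] can be extended past $1/4$ for all costs exactly when the graph is not bipartite.

### D. Quadratic Costs

*Theorem 3:* Let every $f_i$ be quadratic with a positive definite Hessian. On every connected undirected graph, the algorithm is stable if

$$\beta<\Big(\frac{3-\mathrm e^{-2}}5\Big)^2=0.3282\ldots$$

*Proof:* See Appendix E. ∎

*Remark 3:* The proof uses (E1) only to exclude Zeno behavior. Letting $\Theta\downarrow0$ shows that Zeno-free executions of the consensus trigger $\|e_i\|^2\le\sigma q_i/(4d_i)$ of [3] converge exponentially on undirected graphs for $\sigma\le1.31$. The classical condition is $\sigma<1$.

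## VI. Conclusion

The constant $1/4$ in the SET algorithm is optimal for general smooth strongly convex costs, already with two nodes, and no choice of the random processes in (4) improves it. It can be improved on nonbipartite graphs, under a bound on the condition number, and for quadratic costs.

We have not determined the critical value on graphs with $\beta_-<\beta_+$, in a fixed dimension, or for quadratic costs. The exact exponent of the condition number in Corollary 1 is also open.

## Appendix A: Proof of Lemma 1

Between broadcasts, $\|\dot x_i\|\le\alpha\|u_i\|/m\le C\sqrt U$. A broadcast does not increase $U$. Hence

$$U(t)\le\mathrm e^{C(t-s)}U(s),\qquad s\le t. \tag{10}$$

Speeds are therefore bounded on bounded intervals. By (E1), a node travels at least $\sqrt{\delta(t)\ln\kappa/d_i}$ between its previous broadcast and a broadcast at time $t$. This excludes Zeno behavior.

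By (E2), $\sum_i\|e_i\|^2\le C(Q+\Theta)$. Combining this with $x^TLx\le2Q+2e^TLe$ and (6) gives $U\le C(Q+\Theta)$. Thus (8) also holds with $U$ as the integrand, with some constant $C_1$.

Set $W=2C_1$. For each $s$, there is $s'\in[s+W,s+2W]$ with

$$U(s')\le\tfrac12U(s)+C\max_{[s,s+2W]}\Theta.$$

Start at $s=0$, repeat this step while $s+2W\le t$, and apply (10) to the remaining interval. Since $U(0)=N\varepsilon(0)$, we obtain (5) with $c=(\ln2)/(2W)$.

## Appendix B: Proof of Proposition 1

*Step 1: Parameters.* Fix $p$ with $p_0<p<\min\{1,\rho^2/2\}$, and put

$$R=\sqrt{1+\rho^2-2p}>1,\quad c_0=\frac{(1-p)(\rho^2-2p)}{\rho^2},\quad \sigma=\min\{1,\rho^2-1\}.$$

Constants in $O(\cdot)$ and $\asymp$ depend only on $p$, $p_0$, an upper bound on $\rho$, and a positive lower bound on $c_0$. Let $M$ be sufficiently large in terms of these quantities.

Let $J\ge2$ be the least integer with

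$$\Lambda:=\tfrac12\sqrt\sigma\,R^{(J-1)/2}\ge2/\sigma.$$

Put $\eta=\sigma/M^J$. Let $B\ge3$ be the least integer with $\Lambda^{B-2}\ge\eta^{-4}$, and set $n_0=JB$. Both $J$ and $B$ are $O(\log(1/\eta))$, so $n_0\le1/\eta$.

If $p<1/2$ is fixed and $\rho\downarrow1$, then $M$ can be fixed, $J=O(\log(1/\sigma))$, and $B=O(1)$. This gives the stated sizes.

*Step 2: The function.* Arrange the indices modulo $n_0$ in $B$ consecutive blocks of length $J$. Define, with period $J$,

$$M_j=M^{j-1}\quad(1\le j\le J),$$

$$\gamma_1=p/\rho,\qquad\gamma_j=pR/\rho^2\quad(1<j<J),\qquad\gamma_J=\eta.$$

Let $\Gamma$ be the symmetric cyclic matrix with unit diagonal, entries $\Gamma_{j,j+1}=\Gamma_{j+1,j}=-\gamma_j$, and zeros elsewhere.

Put $z_1=1$, $z_j=\rho R^{j-2}$ for $2\le j\le J$, and $z_0=z_{J+1}=0$. Since $1-p(1+R^2)/\rho^2=c_0\le1-p$, we have

$$z_j-\gamma_{j-1}z_{j-1}-\gamma_jz_{j+1}\ge c_0z_j,\qquad1\le j\le J. \tag{11}$$

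By the Perron–Frobenius bound, the off-diagonal part of each block has spectral norm at most $1-c_0$. The couplings between blocks have spectral norm $\eta$. Thus $\frac{c_0}2I\le\Gamma\le2I$, and $\Gamma$ is the Gram matrix of a basis of unit vectors $v_j$.

Choose a $C^\infty$ function $\chi$ with $0\le\chi'\le1$ and $(s-1)_+\le\chi(s)\le s_+$. In the coordinates $s_j=\langle v_j,y\rangle$, define

$$\psi_j(s)=\eta^6s+M_j\chi(s),\qquad F(y)=\sum_j\int_0^{s_j}\psi_j(s)\,ds.$$

The Hessian bounds follow from those on $\Gamma$.

Write $b_j=M_j(s_j)_+$. Since $|\psi_j(s_j)-b_j|\le\eta^6|s_j|+\eta^{-1}$,

$$\nabla F(y)=\sum_jb_jv_j+O(\eta^2X) \tag{12}$$

whenever $X\ge\eta^{-4}$ and $\|s\|_\infty=O(\eta^{-2}X)$.

A step of length $h$ along $-g=-\nabla F(y)$ gives

$$s_j^+=s_j-h\langle v_j,g\rangle=s_j-h(\psi_j-\gamma_{j-1}\psi_{j-1}-\gamma_j\psi_{j+1}), \tag{13}$$

where each $\psi_l$ is evaluated at $s_l$. If $s_j\le0$, the bound $\Gamma\ge\frac{c_0}2I$ and the upper bound in (9) imply

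$$s_j^+\le1+O(\|g\|/M_j). \tag{14}$$

*Step 3: The invariant.* Call a state *ready with amplitude* $A\ge\eta^{-4}$ if, after shifting indices by a multiple of $J$, it has two properties.

- We have $s_1=A$ and $s_0\le-A/\sqrt\eta$.
- Every $j\ne1$ in the block $r$ places before $\{1,\dots,J\}$, for $1\le r\le B$, satisfies

$$-(\eta^{-2}\Lambda^{1-r}+\eta^2)A\le s_j\le0. \tag{15}$$

The current block has $r=B$ and the next has $r=B-1$. In these two blocks, (15) gives $s_j\ge-2\eta^2A$.

Let $\bar y$ have $s_1=1$, $s_0=-1/\sqrt\eta$, and all other coordinates zero. Then $y_0$ is ready. We show that $J$ steps of total length $O(1/\eta)$ take a ready state to a ready state of amplitude at least $\Lambda A$.

Three consequences of (13) control the nonpositive coordinates. They hold as long as the total length is $O(1/\eta)$ and each step starts with $\|s\|_\infty\le2\eta^{-2}A$ and $s_1\le2A$.

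- **(I1)** A nonpositive coordinate with nonpositive neighbors stays nonpositive, since $\psi_j(s)=\eta^6s$ for $s\le0$.
- **(I2)** While nonpositive, a coordinate decreases in total by $O(\eta^3A)$, since every $\psi_l\ge-2\eta^4A$.
- **(I3)** While $s_{-1}\le0$, the coordinate $s_0$ increases at rate $O(\eta A)$. Its total increase is $O(A)$, so $s_0\le-A$ throughout.

*Step 4: Rebuilding the gradient.* Number the states from the ready state as $k=1,\dots,J$. Write $G_k=\|g_k\|$, $\bar b_1=G_1$, and $\bar b_j=\rho G_{j-1}$ for $j\ge2$.

We prove by induction that at state $k$ the positive coordinates are exactly $1,\dots,k$, that $\|s\|_\infty\le2\eta^{-2}A$, and that

$$b_j=(1+O(1/M))\bar b_j\ \ (j\le k),\qquad \frac{G_{j+1}}{G_j}=R+O(1/M)\ \ (j<k). \tag{16}$$

For $k=1$, this follows from (12), which gives $G_1=(1+O(\eta))A$. The derivation of (17) below uses (16) only in the weak form $b_j/\bar b_j\in[1/2,2]$ and $G_{j+1}/G_j\in[\sqrt R,2R]$. Its constants therefore do not grow with $k$.

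Let $k<J$. By (12) and (13), coordinate $k+1$ increases at rate $\gamma_kb_k+O(\eta^2A)\asymp G_k$. By (I2), it starts above $-3\eta^2A$. Thus (14) gives $h=O(M^{-k})$.

For $j\le k$, we have $\langle v_j,g_k\rangle=O(\bar b_j)$. So $b_j$ changes by $O(M^{j-1-k}\bar b_j)$ in this step, and by $O(\bar b_j/M)$ over all these steps together. By (I1) and (I3), no coordinate other than $k+1$ becomes positive. The positive coordinates are $O(A)$, so (I2) preserves the bound on $\|s\|_\infty$. Now (12) and (9) give

$$g_{k+1}-g_k=b_{k+1}^+v_{k+1}+O(G_k/M),\qquad b_{k+1}^+=(\rho+O(1/M))G_k. \tag{17}$$

This proves the first part of (16).

Put $p_k=\rho\gamma_k\bar b_k/G_k$. Then $p_1=p$, and $p_k=pR\,G_{k-1}/G_k$ for $k\ge2$. From (17),

$$\langle g_k,g_{k+1}-g_k\rangle=-(p_k+O(1/M))G_k^2,$$

$$G_{k+1}^2/G_k^2=1+\rho^2-2p_k+O(1/M).$$

Up to an error $O(1/M)$ per step, the successive ratios are therefore iterates of

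$$\phi(x)=\sqrt{1+\rho^2-2pR/x},$$

started at $R$. We have $\phi(R)=R$ and $\phi'(R)=p/R^2<1$, so the ratios stay within $O(1/M)$ of $R$. This completes the induction. It also gives $p_k=p+O(1/M)$, and hence conclusion 2) for these steps.

*Step 5: The long step.* At state $J$, write $g=g_J$, $G=G_J$, and $\Delta=g^+-g$. Coordinate $J+1$ increases at rate $\eta b_J+O(\eta^2A)\asymp\eta G$. Since $M_{J+1}=1$, (14) gives $h=O(1/\eta)$.

By (11) and (16), $\langle v_j,g\rangle/b_j\in[c_0/2,2]$ for $1\le j\le J$. Therefore $b_j^+=(1-\theta_j)b_j$, where

$$\theta_j=\min\{1,\ hM^{j-1}\langle v_j,g\rangle/b_j\}$$

is nondecreasing in $j$ once $M\ge4/c_0$. Using (I1), (I3), and (12), we get

$$\Delta=-\sum_{j=1}^J\theta_jb_jv_j+b_{J+1}^+v_{J+1}+O(\eta^2G). \tag{18}$$

Let $P_k=\sum_{j=1}^kb_jv_j$. By monotonicity of $\theta_j$, the sum in (18) is a convex combination of $0$ and the vectors $P_J-P_k$, $0\le k<J$. We have $\|P_J\|=(1+O(\eta))G$. For $1\le k<J$, (16) gives $\|P_k\|=(1+O(1/M))G_k$, so

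$$\begin{aligned}\|P_J-P_k\|^2&=\|P_J\|^2-\|P_k\|^2+2\gamma_kb_kb_{k+1}\\&=\|P_J\|^2+(2p-1+O(1/M))G_k^2.\end{aligned}$$

Since $G_k\le G$, the squared norm of the sum in (18) is at most

$$\big(\max\{1,\,2p+O(1/M)\}+O(\eta)\big)G^2\le(\rho^2-c_0\sigma/2)G^2.$$

Suppose $\theta_1<1$. Then $h\le2/c_0$ and $b_{J+1}^+=O(\eta G)$. As $\eta\le\sigma/M$, (18) gives $\|\Delta\|<\rho G$, contrary to (9).

Hence every $\theta_j=1$, and $J+1$ is the only positive coordinate after the step. With $A^+=s_{J+1}^+=O(G)$, we obtain

$$g^+=A^+v_{J+1}+O(\eta^2G),\qquad\langle g,g^+\rangle=O(\eta G^2).$$

Thus $\langle g,\Delta\rangle=-(1+O(\eta))G^2$, which proves conclusion 2). Moreover, (9) gives

$$(A^+)^2=(\rho^2-1+O(\eta))G^2\ge\sigma G^2/2.$$

Since $G\ge R^{(J-1)/2}G_1$, it follows that $A^+\ge\Lambda A$.

*Step 6: Return to a ready state.* The last display gives $G=O(A^+/\sqrt\eta)$. So the block just used satisfies $|s_j^+|=O(G/\eta)\le\eta^{-2}A^+$, which is (15) with $r=1$.

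Coordinate $J+1$ rose by at least $A^+$ at rate $O(\eta G)$. Hence, for a constant $c'>0$,

$$s_J^+\le O(G)-c_0hb_J/2\le O(G)-c'A^+/\eta\le-A^+/\sqrt\eta.$$

Every other block passes from position $r$ to $r+1$. For its coordinates other than $J+1$, (15) persists by (I2), because

$$(\eta^{-2}\Lambda^{-r}+\eta^2)A^+\ge(\eta^{-2}\Lambda^{1-r}+2\eta^2)A.$$

The new state is therefore ready. Conclusion 1) follows from (16). Each passage through a block has total length $O(1/\eta)$ and at least doubles the amplitude. During the passage, $\|y\|\ge|s_0|$ is at least the current amplitude, by (I3). This proves conclusion 3).

## Appendix C: Proof of Theorem 1

Let $\omega_i$ be the vectors defining $\vartheta$. Put $\bar\nu=\vartheta/(\vartheta-1)>1$ and $\rho^2=2\bar\nu\beta>1$. Choose $p_0$ with

$$\beta<p_0<\min\{1,\rho^2/2\}.$$

For $\beta$ near $\beta_+$, a fixed $p_0\in(\beta_+,1/2)$ will do. Take $F$ and $y_0=A\bar y$ from Proposition 1, with $A$ large.

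Let $\bar u_i=\sum_ja_{ij}(\omega_i-\omega_j)$, so that $c_i:=\langle\bar u_i,\omega_i\rangle=\bar\nu d_i>0$. Let $\Pi_i$ be the orthogonal projector onto $\bar u_i^\perp$. On matrices $Y\in\mathbb R^{n_0\times N}$, define

$$\Phi_i(Y)=c_iF(y_0+Y\omega_i/c_i)+\tfrac12\|Y\Pi_i\|^2,$$

and let $f_i$ be the convex conjugate of $\Phi_i$.

The map $Y\mapsto(Y\omega_i,Y\Pi_i)$ is injective because $c_i\ne0$. Thus the $f_i$ are $C^\infty$ and satisfy Assumption 1, with $n=n_0N$ and $\mathcal K\le C_{\mathcal G}\eta^{-8}$. Also,

$$\nabla\Phi_i\big((y-y_0)\bar u_i^T\big)=\nabla F(y)\,\omega_i^T. \tag{19}$$

Suppose that at time $t_k$ all nodes satisfy $\nabla f_i(x_i)=(y_k-y_0)\bar u_i^T$ and $\hat x_i=g_k\omega_i^T$, and that all previous steps satisfy (9). This holds at $t_0=0$. Until the next broadcast, (3) and (19) give

$$x_i=\nabla F(y)\,\omega_i^T,\qquad y=y_k-\alpha(t-t_k)g_k.$$

Consequently, $\|e_i\|=\|\nabla F(y)-g_k\|$ and $\beta q_i=d_i\rho^2\|g_k\|^2$ for every $i$.

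Strong convexity and (E2) force a next broadcast, at a time $t_{k+1}$. Let $y_{k+1}$ be the point reached, and put $\Delta=g_{k+1}-g_k$. By (E1) and the left limit of (E2),

$$\rho^2\|g_k\|^2\le\|\Delta\|^2\le\rho^2\|g_k\|^2+\bar\Theta/d_{\min}.$$

Since $\|g_k\|\ge A/2$, this implies (9) for large $A$.

Consider an edge $\{i,j\}$ on which $j$ has broadcast at $t_{k+1}$ and $i$ has not. By conclusion 2) of Proposition 1, its squared disagreement has changed by

$$\begin{aligned}\|\Delta\|^2+2\bar\nu\langle g_k,\Delta\rangle&\le-2\bar\nu(p_0-\beta)\|g_k\|^2+\bar\Theta/d_{\min}\\&\le-(p_0-\beta)\|g_k\|^2,\end{aligned}$$

again for large $A$.

If some node stayed silent at $t_{k+1}$, connectivity would give a silent node $i$ with a neighbor that broadcast. With $a_{\min}$ the least edge weight, that node would satisfy

$$d_i\|e_i\|^2-\beta q_i\ge\beta a_{\min}(p_0-\beta)A^2/4>\bar\Theta$$

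for large $A$, contrary to (E2). So every node broadcasts, and the induction continues. The requirements on $A$ do not depend on $k$, $\alpha$, or the execution.

By Lemma 1, $t_k\to\infty$. Conclusion 3) now gives $\|x_i(t)\|\ge\eta^7\|y(t)\|\ge\frac12\eta^7A\,\mathrm e^{c\alpha t}$ for all $t$, which proves the theorem.

## Appendix D: Proof of Theorem 2

Rescale time so that $\alpha=1$. Put $v_i=u_i/(\nu d_i)$ and $w_i=\hat x_i-x^\star$. The cross term in (7) has two expressions:

$$\begin{aligned}\sum_i\langle e_i,u_i\rangle&=\frac\nu2\sum_id_i\big(\|e_i\|^2+\|v_i\|^2-\|e_i-v_i\|^2\big)\\&=\tfrac12\big(Q+e^TLe-x^TLx\big).\end{aligned}$$

By (1), $\nu\sum_id_i\|v_i\|^2\le Q$ and $e^TLe\le\nu\sum_id_i\|e_i\|^2$. By (E2), $\sum_id_i\|e_i\|^2\le2\beta Q+N\Theta$.

Average the two expressions. Using (6), $\nu d_i\ge\lambda_2$, and $w_i-e_i=x_i-x^\star$, we obtain

$$\dot V\le\Big(\nu\beta-\frac12\Big)Q+N\Theta-\frac{\lambda_2}{4\mathcal K}\sum_iZ_i, \tag{20}$$

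where $Z_i=\|e_i-w_i\|^2+\|e_i-v_i\|^2$.

Fix $i$, and cut $[s,T]$ at its broadcasts. On each piece $I=[t_0,t_0+\tau)$, the vector $w_i$ is constant. Let $\zeta=\mathcal K^{-1/3}/5$, and call the piece *deficient* if $\int_IZ_i<\zeta^2\tau\|w_i\|^2$. We show that a deficient piece is short and cannot begin with $e_i=0$.

On a deficient piece, $\int_I\|v_i-w_i\|^2\le2\zeta^2\tau\|w_i\|^2$. So every subinterval $[t,t+l]$ satisfies

$$\Big\|\int_t^{t+l}v_i-lw_i\Big\|\le\zeta\sqrt{2l\tau}\,\|w_i\|. \tag{21}$$

By (3) and Assumption 1,

$$\frac{\nu d_i}{\mathcal L}\Big\|\int_t^{t+l}v_i\Big\|\le\|e_i(t+l)-e_i(t)\|\le\frac{\nu d_i}m\Big\|\int_t^{t+l}v_i\Big\|. \tag{22}$$

Take $l=\tau/2$ and average over $t$ in the first half of $I$. This gives

$$\frac{\nu d_i\tau}{\mathcal L}\Big(\frac12-\zeta\Big)\|w_i\|\le\frac2\tau\int_I\|e_i-w_i\|\le2\zeta\|w_i\|.$$

Since $\zeta\le1/5$ and $w_i\ne0$, we get $\nu d_i\tau\le7\zeta\mathcal L$.

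If $e_i(t_0)=0$, then for $l\le4\zeta^2\tau$, (21) and (22) give

$$\|e_i(t_0+l)\|\le(4+2\sqrt2)\zeta^2\frac{\nu d_i\tau}m\|w_i\|\le49\zeta^3\mathcal K\|w_i\|<\tfrac12\|w_i\|.$$

This forces $\int_IZ_i\ge\zeta^2\tau\|w_i\|^2$, a contradiction.

Thus only the first piece can be deficient. In that case its length is bounded by a constant, and $\|w_i\|^2\le2U(s)$ on it. Since $\sum_i\|w_i\|^2\ge Q/\lambda_N$,

$$\int_s^T\sum_iZ_i\ge\frac{\zeta^2}{\lambda_N}\int_s^TQ-CU(s).$$

Integrate (20). The resulting coefficient of $\int_s^TQ$ is

$$\nu\beta-\frac12-\frac{\lambda_2}{100\,\lambda_N\,\mathcal K^{5/3}}<0.$$

Since $0\le V\le CU$, inequality (8) follows, and Lemma 1 applies.

## Appendix E: Proof of Theorem 3

Again take $\alpha=1$, and put $b=\sqrt\beta$. Fix a node $i$ with Hessian $H$, cut $[s,T]$ at its broadcasts, and consider one piece $[t_0,t_1)$.

Let $r=\sqrt{(q_i+\Theta/\beta)/d_i}$. Then $\|e_i\|\le br$, $\|u_i\|\le d_ir$, and $H\dot e_i=u_i$. Define $E=\frac12e_i^THe_i$ and

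$$S(t)=\|He_i(t_0)\|+\int_{t_0}^td_ir,\qquad P(t)=r(t_0)\|He_i(t_0)\|+\int_{t_0}^td_ir^2.$$

We have $\dot P=r\dot S$, $\dot E=\langle e_i,u_i\rangle\le b\dot P$, and $E\le brS/2$. In particular, $P-E/b$ is nondecreasing and starts at a value of at least $P(t_0)/2$.

Let $o_i(t)$ be the part of $q_i(t)$ contributed by neighbors that have not broadcast in $(t_0,t]$. Their disagreements with $i$ have been constant since $t_0$, so

$$o_i(t)\le d_ir(t')^2\qquad\text{for all }t'\in[t_0,t]. \tag{23}$$

With $P_1=P(t_1)$ and $E_1=E(t_1^-)$, we claim that

$$\int_{t_0}^{t_1}o_i\le3P_1-(3-\mathrm e^{-2})E_1/b. \tag{24}$$

Take any $Z>P_1-E_1/b$. Then $P(t_0)<2Z$, and throughout the piece,

$$P-Z\le E/b\le rS/2. \tag{25}$$

Since $o_i\le\dot P$, the times with $P\le2Z$ contribute at most $2Z$ to the integral in (24).

Suppose $P$ reaches $2Z$ at a time $t_*<t_1$. By (25) and $\dot P=r\dot S$, the ratio $(P-Z)/S^2$ is nondecreasing from then on. For $t\ge t_*$, (23) gives $2Z=P(t_*)\ge S(t_*)\sqrt{o_i(t)/d_i}$. Therefore

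$$\dot P=d_ir^2\ge\frac{4d_i(P-Z)^2}{S^2}\ge\frac{4d_i(P-Z)Z}{S(t_*)^2}\ge\frac{P-Z}Z\,o_i.$$

Integrating and using $\ln x\le1+\mathrm e^{-2}x$ yields

$$\int_{t_0}^{t_1}o_i\le2Z+Z\ln\frac{P_1-Z}Z\le3Z+\mathrm e^{-2}(P_1-Z).$$

The final bound is at least $2Z$, so it also holds when there is no such $t_*$. Letting $Z\downarrow P_1-E_1/b$ proves (24).

At any time, each edge is counted in $o_i$ by an endpoint whose current piece began last. Hence $\sum_io_i\ge Q$.

Write $\mathcal R=U(s)+(1+T-s)\max_{[s,T]}\Theta$. Only the first piece of each node can have $P(t_0)\ne0$, and there $P(t_0)\le C\mathcal R$. So the sum of $P_1$ over all nodes and pieces is at most $2\int_s^TQ+C\mathcal R$.

On each piece, $\int\langle e_i,u_i\rangle\le E_1$. Summing (24) and using (7), we obtain

$$V(T)-V(s)\le-\Big(1-\frac{5b}{3-\mathrm e^{-2}}\Big)\int_s^TQ+C\mathcal R.$$

The factor in parentheses is positive by assumption. This gives (8), and Lemma 1 completes the proof.
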